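# On the Gap Between Cross Cuts and Crooked Cross Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crooked cross cuts are known to be strictly stronger than cross cuts. We determine how much stronger they are for rational polyhedra. Every crooked cross cut is a split cut for the cross closure, and these two rounds cannot be taken in the opposite order. The cross closure violates a crooked cross cut by at most $1/3$ of the amount by which the linear relaxation does, and by at most $3-2\sqrt2$ of that amount if the relaxation is a translated cone. Both constants are best possible.

For a linear objective, we also find the worst-case share of the improvement made by crooked cross cuts that cross cuts achieve. It is $2/3$ with two integer variables, $0$ with three or more, and $2\sqrt2-2$ on translated cones with two or more. As a consequence, the worst-case approximation factor of the quadrilateral closure in the two-row model is exactly $(1+\sqrt2)/2$.

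## 1 Introduction

Split cuts [CKS90] are derived by removing one strip without integer points from the linear relaxation of a mixed-integer set. Removing two strips at once gives *cross cuts*, also called 2-branch split cuts [LR08]. Dash, Dey and Günlük [DDG12] introduced *crooked cross cuts*, in which the second strip changes direction as it passes through the first. Crooked cross cuts dominate cross cuts, and they give the convex hull of every mixed-integer set with two integer variables [DDG11]. Both families were tested computationally in [DGV14]. We write $SC(P)$, $CC(P)$ and $CCC(P)$ for the split, cross and crooked cross closures of a polyhedron $P$; definitions are in Section 2.

Dash, Günlük and Molinaro [DGM12] proved that the inclusion $CCC(P)\subseteq CC(P)$ can be strict. Their Height Lemma produces a point of the cross closure that violates a crooked cross cut by some positive amount. In this paper we ask how large this violation can be, and what it takes to remove it.

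**Additional rounds.** No number of rounds of split cuts makes up for one round of cross cuts [CKS90, DDG12]. For the next step of the hierarchy, results of Dey and Louveaux [DL11] and of Del Pia and Weismantel [DW12] imply that a crooked cross cut is reached after finitely many rounds of cross cuts. They give no bound independent of the data. We show that one extra round suffices, and that split cuts are enough for it.

**Theorem 1.1.** *Every crooked cross cut for a rational polyhedron $P$ is a split cut for $CC(P)$. Hence $SC(CC(P))\subseteq CCC(P)$.*

The cross closure of a rational polyhedron is again one [DGMo16], so it follows that $2k$ rounds of cross cuts dominate $k$ rounds of crooked cross cuts. The order of the rounds in Theorem 1.1 matters. This strengthens the separation in [DGM12].

**Theorem 1.2.** *There is a rational polyhedron $P$ with two integer variables such that $CC(SC(P))\not\subseteq CCC(P)$.*

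**Strength of a single round.** A *translated cone* is the sum of a point and a polyhedral cone. Basic and corner relaxations are examples.

**Theorem 1.3.** *Let $g\le0$ be a crooked cross cut for a rational polyhedron $P$, and suppose that $V=\sup_P g$ is finite and positive. Then $g\le V/3$ on $CC(P)$. If $P$ is a translated cone, then $g\le(3-2\sqrt2)V$ on $CC(P)$. Neither constant can be decreased, even with two integer variables and one continuous variable.*

These guarantees concern one cut at a time. The next theorem says when they carry over to the bound given by the whole closure. Let $z(\cdot)$ denote the supremum of a linear objective over a set.

**Theorem 1.4.** *Consider feasible rational instances with $m$ integer variables and $z(CCC(P))<z(P)<\infty$. The infimum of*
$$\frac{z(P)-z(CC(P))}{z(P)-z(CCC(P))}\tag{1}$$
*equals $2/3$ if $m=2$, and equals $0$ for each $m\ge3$. Over translated cones it equals $2\sqrt2-2$ for each $m\ge2$.*

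**The two-row model.** Basu, Bonami, Cornuéjols and Margot [BBCM11] showed that the quadrilateral closure of a two-row corner relaxation approximates the integer hull within a factor of $2$. The best bounds we know of are due to Awate, Cornuéjols, Guenin and Tunçel [ACGT15], who placed the worst-case factor between $1.125$ and $1.5$. Neither bound is tight.

**Corollary 1.5.** *The worst-case approximation factor of the quadrilateral closure in the rational two-row model is $(1+\sqrt2)/2\approx1.207$.*

Our proofs build on three earlier ideas. That only triangles of type 3 escape cross cuts was shown in [DDG12]. Approximating one lattice-free cut by a combination of a few related ones is the method of [BBCM11, ACGT15]. Our examples follow the scheme of [DGM12], which combines a set that two splits cannot cover [DDGNS14] with the Height Lemma.

**Organization of the paper.** Section 2 gives definitions. Section 3 presents our main tool, the Three Cut Lemma, and derives all upper bounds on violations from it. Section 4 collects tools for the examples. Sections 5, 6 and 7 prove the four theorems, and Section 8 treats the two-row model.

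## 2 Preliminaries

Throughout, $P\subseteq\mathbb R^m\times\mathbb R^n$ is a rational polyhedron with points $(x,y)$, and $P^I=P\cap(\mathbb Z^m\times\mathbb R^n)$. We write inequalities as $g\le0$ with $g$ affine.

### 2.1 Cuts and Closures

A *split set* is a set $\{(x,y):\pi_0<\pi x<\pi_0+1\}$ with $(\pi,\pi_0)\in\mathbb Z^{m+1}$. It is empty if $\pi=0$. A *cross set* is a union of two split sets. A *split cut* (*cross cut*) for a convex set is an inequality valid for its points outside some split set (cross set).

Given integral $(\pi^1,\pi^1_0)$ and $(\pi^2,\pi^2_0)$, put $a=\pi^1x-\pi_0^1$ and $b=\pi^2x-\pi^2_0$. A *crooked cross cut* for $P$ is an inequality valid for the points of $P$ in
$$\{a\le0,\ b-a\notin(0,1)\}\ \cup\ \{a\ge1,\ b\notin(0,1)\}.\tag{2}$$
Split cuts are both cross cuts and crooked cross cuts. The *closure* of a set for a family of cuts consists of its points that satisfy all cuts of the family.

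We call $g\le0$ a *lattice cut* if, for some $\pi^1,\pi^2\in\mathbb Z^m$, it is valid for
$$P\cap\{\pi^1x\in\mathbb Z,\ \pi^2x\in\mathbb Z\}.\tag{3}$$
Every crooked cross cut is a lattice cut. If (3) is nonempty, then $g$ is bounded above on $P$. Otherwise $g$ would increase along an integral recession direction of $P$, and would be unbounded on (3).

A cross set in the plane is *unimodular* if it equals $\{0<x_1<1\}\cup\{0<x_2<1\}$ in suitable affine coordinates of the lattice.

### 2.2 Pinwheels

We use barycentric coordinates to identify the plane with
$$\Pi=\{u\in\mathbb R^3:u_1+u_2+u_3=1\},$$
and $\mathbb Z^2$ with $\Pi\cap\mathbb Z^3$. Indices are taken modulo 3. The unit vectors are $e_1,e_2,e_3$, and $\bar u=(\frac13,\frac13,\frac13)$. Split sets in $\Pi$ have the form $\{0<\sigma<1\}$, where $\sigma(u)=\pi u$ and $\pi\in\mathbb Z^3$. We set
$$X_i=\{0<u_i<1\}\cup\{0<u_{i+1}<1\}.$$

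A *pinwheel* is a triple of linear forms
$$\ell_i(u)=\alpha_iu_{i+1}+\beta_iu_{i+2},\qquad 0<\alpha_i<\beta_i.\tag{4}$$
With $\gamma_i=\beta_i-\alpha_i$, we have on $\Pi$
$$\ell_i(u)=\alpha_i(1-u_i)+\gamma_iu_{i+2}.\tag{5}$$
The inequalities $\ell_i\ge0$ define what is usually called a triangle of type 3. The associated *pinwheel cone* is
$$Q=\{(u,w)\in\Pi\times\mathbb R: w\le\ell_i(u),\ i=1,2,3\},$$
where $w$ is a continuous variable. It contains the three points $(e_i,0)$. Define
$$t_i=\frac{\gamma_i}{\alpha_i},\qquad E_i=1+t_{i+1}+t_{i+1}t_{i+2},\qquad D=1+\prod_{i}(1+t_i),\qquad \omega_i=\frac{t_iE_i}{D}.$$
Expanding gives
$$D=(1+t_i)E_i+E_{i+1},\qquad\text{and so}\qquad \omega_i=\frac{t_i}{1+t_i}\Big(1-\frac{E_{i+1}}D\Big).\tag{6}$$

**Lemma 2.1.** *The inequality $w\le0$ is a crooked cross cut for $Q$. The set $Q$ is a translated simplicial cone, and the maximum $H$ of $w$ on $Q$ is attained at its apex and satisfies $1/H=\sum_i\omega_i/\gamma_i$.*

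*Proof.* Take $a=u_1$ and $b=1-u_3$ in (2), so that $b-a=u_2$. We use (4) and (5). If $u_1\le0$, then $u_2\le0$ gives $\ell_3\le0$, and $u_2\ge1$ gives $\ell_2\le0$. If $u_1\ge1$, then $u_3\le0$ gives $\ell_1\le0$, and $u_3\ge1$ gives $\ell_3\le0$. This proves the first claim.

The forms $\ell_i$ have determinant $\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3\neq0$. By (6), they satisfy $\sum_i(\omega_i/\gamma_i)\ell_i(u)=u_1+u_2+u_3$. So with $H$ given by the stated formula, $w\le H$ on $Q$, and the equations $\ell_i(u)=w$ have a unique solution in $\Pi\times\mathbb R$, at which $w=H$. $\square$

## 3 The Three Cut Lemma

We first reduce an arbitrary lattice cut to a pinwheel cone. A convex set is *lattice-free* if its interior has no lattice point. We use the following theorem of Lovász [Lov89]; see [BCCZ10] for a proof. Every two-dimensional lattice-free convex set in the plane lies in a maximal one. The maximal ones are the closures of split sets with primitive $\pi$, and the lattice-free triangles and quadrilaterals that have a lattice point in the relative interior of each edge.

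The next lemma is essentially from [DDG12].

**Lemma 3.1.** *Let $L$ be a two-dimensional maximal lattice-free convex set in the plane. Then either $\operatorname{int}L$ lies in a unimodular cross set, or $L$ is a triangle defined by a pinwheel in suitable lattice coordinates.*

*Proof.* This is clear for a split. Otherwise, choose a lattice point in the relative interior of each edge. The convex hull of these points contains no further lattice point, so any three of them span a triangle of area $1/2$.

If $L$ is a quadrilateral, we may therefore take the four points to be $\{0,1\}^2$. The edge inequality through $(0,0)$ is strict at $(1,0)$ and $(0,1)$, so $\operatorname{int}L$ misses the quadrant $\{x\le0\}$. The other three quadrants are symmetric.

If $L$ is a triangle, take the points to be $e_1,e_2,e_3$. The edge inequalities are $\ell_i\ge0$ with $\ell_i$ as in (4), except that we only know $\alpha_i,\beta_i>0$. If all $\gamma_i$ are positive, we have a pinwheel. If all are negative, we get one by exchanging $e_2$ and $e_3$. Otherwise, after a cyclic shift, $\gamma_1\le0\le\gamma_2$. Write
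$$\ell_1=\beta_1(1-u_1)-\gamma_1u_2,\qquad \ell_2=\alpha_2(1-u_2)+\gamma_2u_1,\qquad \ell_3=\alpha_3u_1+\beta_3u_2.$$
These are nonpositive on $\{u_1\ge1,u_2\le0\}$, $\{u_1\le0,u_2\ge1\}$ and $\{u_1,u_2\le0\}$, respectively. Since $(1,1,-1)\notin\operatorname{int}L$, one of $\gamma_1,\gamma_2$ is zero, and the corresponding form is nonpositive on $\{u_1,u_2\ge1\}$. Thus $\operatorname{int}L\subseteq X_1$. $\square$

Fix a lattice cut $g\le0$ such that $V=\sup_Pg$ is finite and positive. Let
$$\Phi(x,y)=(\pi^1x,\pi^2x,g(x,y)),\qquad R=\Phi(P).$$
We write points of the polyhedron $R$ as $(u,w)$, with $u$ in the plane. Preimages of split sets under $\Phi$ are split sets, so cross cuts for $R$ pull back to cross cuts for $P$.

**Lemma 3.2.** *Either $w\le0$ is a cross cut for $R$ from a unimodular cross set, or $R$ lies in a pinwheel cone $Q$ in suitable lattice coordinates. In the second case, if $P$ is a translated cone, then $Q$ can be chosen with $H=V$.*

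*Proof.* The set $K=\{u:(u,w)\in R\text{ for some }w>0\}$ is convex and contains no lattice point.

Suppose $K$ is unbounded. Then $R$ has a recession direction $(d,0)$ with $d\ne0$. We may take $d$ rational, because the recession directions of $P$ along which $g$ is constant form a face of a rational cone. As $K+\mathbb R_+d\subseteq K$, the set $K$ meets no lattice line parallel to $d$. So it lies in a split set with primitive $\pi$, and the first alternative holds. Assume from now on that $K$ is bounded.

We claim that if a polyhedron $Z=\{u:Au\le b\}$ misses $K$, then
$$w\le\nu(Au-b)\ \text{ on }R\quad\text{for some vector }\nu\ge0.\tag{7}$$
If $R$ meets $Z\times\mathbb R$, then $w\le0$ on the intersection, and (7) is linear programming duality. Otherwise, Farkas' lemma gives $\nu\ge0$ with $\nu(Au-b)\ge V$ on $R$.

Take an open box containing $K$, and apply (7) to each of its finitely many lattice points. For each point we get an open halfplane that contains $K$ and excludes that point. So $K$ lies in an open convex set without lattice points, and hence in the interior of a maximal lattice-free set $L$.

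By Lemma 3.1 we may assume that $L$ is defined by a pinwheel $(\lambda_i)$. Applying (7) to $\{\lambda_i\le0\}$ gives $w\le\nu_i\lambda_i(u)$ on $R$, and $\nu_i>0$ because $V>0$. Take $\ell_i=\nu_i\lambda_i$.

If $P$ is a translated cone, then so is $R$, with an apex $(f,V)$ where $f\in K$. Take $\ell_i=V\lambda_i/\lambda_i(f)$ instead. Since $K$ is bounded, each ray of $R$ from the apex reaches $w=0$, at a point with $u\in L$. The function $\ell_i-w$ vanishes at the apex and is nonnegative at that point, so it is nonnegative on the ray. Thus $R\subseteq Q$, and $(f,V)$ is the apex of $Q$. $\square$

For a pinwheel, define
$$h_i=\frac{\gamma_i\,\alpha_{i-1}}{\gamma_i+\beta_{i-1}},\qquad\text{and note that } h_i<\alpha_{i-1}.$$
The following lemma confines the part of the cross closure with $w>0$ to a pyramid over the triangle $\operatorname{conv}(e_1,e_2,e_3)$.

**Lemma 3.3 (Three Cut Lemma).** *Let $Q$ be a pinwheel cone, let $V>0$, and put $\mu_i=\min\{V,h_i,\gamma_{i+1}\}$. For each $i$, the inequality $w\le\mu_iu_i$ is a cross cut for $Q\cap\{w\le V\}$, derived from $X_i$ or from $X_{i+1}$.*

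*Proof.* A point of $Q$ with $u\notin X_1$ is of one of three kinds.

(A) $u_1\ge1$. Then $w\le\ell_1\le\gamma_1u_3$, and
$$w\le\ell_3=\alpha_3+\gamma_3(1-u_1)-\beta_3u_3\le\alpha_3-\beta_3u_3.$$
Eliminating $u_3$ gives $w\le h_1$.

(B) $u_1\le0$ and $u_2\ge1$. Then $w\le\ell_2\le\gamma_2u_1\le0$ by (5), and $w\le\ell_2\le\alpha_2u_3$ by (4).

(C) $u_1\le0$ and $u_2\le0$. Then $w\le\ell_3\le\alpha_3u_1\le0$, and $u_3\ge1$.

Suppose $\min\{V,h_1\}\le\gamma_2$. Then $\mu_1=\min\{V,h_1\}$, and $\mu_1\le\min\{\gamma_2,\alpha_3\}$. So $w\le\mu_1u_1$ holds in all three cases, given $w\le V$.

The three cases also show that $w\le\gamma_1u_3$ is a cross cut from $X_1$ whenever $\gamma_1\le\alpha_2$. Shifting indices, $w\le\gamma_2u_1$ is a cross cut from $X_2$ whenever $\gamma_2\le\alpha_3$. If $\min\{V,h_1\}>\gamma_2$, then $\mu_1=\gamma_2<h_1<\alpha_3$, so this is the required cut. The other indices are symmetric. $\square$

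For cones we need the following inequality, proved in Section 3.1. Put $\kappa=3+2\sqrt2=(1+\sqrt2)^2$.

**Lemma 3.4.** *Every pinwheel satisfies $\sum_i\max\{1/h_i,\,1/\gamma_{i+1}\}\ge\kappa/H$.*

**Proposition 3.5.** *Let $g\le0$ be a lattice cut for $P$ such that $V=\sup_Pg$ is finite and positive. Then:*

*(i) $g\le0$ is a split cut for $CC(P)$;*

*(ii) $g\le V/3$ on $CC(P)$;*

*(iii) if $P$ is a translated cone, then $g\le V/\kappa=(3-2\sqrt2)V$ on $CC(P)$.*

*Proof.* All three claims are clear under the first alternative of Lemma 3.2. Under the second, Lemma 3.3 shows that each $(u,w)\in\Phi(CC(P))$ satisfies $w\le\mu_iu_i$ for all $i$.

If $w>0$, then all $u_i$ are positive, so $0<u_1<1$. This proves (i). Dividing the cuts by $\mu_i$ and adding them gives $w\sum_i1/\mu_i\le1$. Now (ii) follows from $\mu_i\le V$, and (iii) follows from Lemma 3.4 with $H=V$. $\square$

Note that this proof uses only cross sets that are unimodular in the plane of $(\pi^1x,\pi^2x)$.

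### 3.1 Proof of Lemma 3.4

Let $A_i=1/\gamma_i$. Then
$$\frac1H=\sum_i\omega_iA_i,\qquad \frac1{h_i}=t_{i-1}A_{i-1}+(1+t_{i-1})A_i.$$

**Case 1: $1+t_i+t_{i-1}\ge\kappa\omega_i$ for all $i$.** Then $\sum_i1/h_i=\sum_i(1+t_i+t_{i-1})A_i\ge\kappa/H$.

**Case 2: this fails for some index, say $i=1$.** Write $(a,b,c)=(t_1,t_2,t_3)$ and $\tau=2+a+c-\kappa\omega_1$, so that $\tau<1$. From (6) and the identity $(1+a)(2+a)-\kappa a=(\sqrt2-a)^2$ we get
$$(1+a)\tau=(\sqrt2-a)^2+(1+a)c+\kappa aE_2/D.\tag{8}$$
In particular $\tau>0$. The sum in the lemma is therefore at least
$$\frac1{h_1}+\frac1{h_2}+\frac{\tau}{h_3}+(1-\tau)A_1=\kappa\omega_1A_1+(1+a+\tau b)A_2+\big(c+\tau(1+b)\big)A_3.$$
It remains to show that the last two coefficients are at least $\kappa\omega_2$ and $\kappa\omega_3$.

*The coefficient of $A_2$.* By the Cauchy–Schwarz inequality,
$$\kappa=\big((1+a)+(\sqrt2-a)\big)^2\le\big((1+a)^2+b(\sqrt2-a)^2\big)\,\frac{1+b}{b}.$$
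Using (8) and $bE_2/D=\omega_2<b/(1+b)$, we obtain
$$(1+a)(1+a+\tau b)\ge(1+a)^2+b(\sqrt2-a)^2+\kappa a\omega_2\ge\kappa(1+a)\omega_2.$$

*The coefficient of $A_3$.* We have $\kappa\omega_3=\kappa c/D+\kappa ac(1+b)/D$. By (8) and $E_2\ge(1+a)c$,
$$c+\tau(1+b)\ge2c+\frac{(\sqrt2-a)^2}{1+a}+\frac{\kappa ac(1+b)}D.$$
So it suffices to show that $\kappa c/D-2c\le(\sqrt2-a)^2/(1+a)$. Note that $\kappa<6$ and $D\ge2+a+c$. If $a+c\ge1$, the left side is negative. Otherwise $c<1-a$, and
$$\frac{\kappa c}D-2c\le\frac{2c(1-a)}{2+a}\le(1-a)^2\le\frac{(\sqrt2-a)^2}{2}\le\frac{(\sqrt2-a)^2}{1+a}.$$
This completes the proof. $\square$

## 4 Sets That No Cross Set Covers

The first lemma is an explicit planar form of the Height Lemma of [DGM12].

**Lemma 4.1.** *Let $\mu_1,\mu_2,\mu_3>0$, and put $w^*=(\sum_i1/\mu_i)^{-1}$ and $u^*_i=w^*/\mu_i$. If $(q,h)\in\Pi\times\mathbb R$ satisfies $h\ge\mu_iq_i$ for all $i$, then $(u^*,w^*)$ is a convex combination of $(q,h)$ and the points $(e_i,0)$.*

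*Proof.* Some $q_i$ is positive, so $h>0$. Give weight $w^*/h$ to $(q,h)$ and weight $u_i^*-w^*q_i/h\ge0$ to $(e_i,0)$. $\square$

Call a planar convex set *wide* if it has nonempty interior and lies neither in a cross set nor in the closure of a split set. A nonempty open convex set that lies in no cross set is wide.

**Lemma 4.2.** *If a wide set $K$ is the union of convex sets $C_1\subseteq C_2\subseteq\cdots$, then some $C_k$ lies in no cross set. In particular, an open wide set has a compact convex subset that lies in no cross set.*

*Proof.* Suppose that $C_k\subseteq S_k\cup S_k'$ for all $k$, where $S_k,S_k'$ are split sets. Each closed disc in $\operatorname{int}K$ lies in $C_k$ for large $k$. Only finitely many split sets cover at least half the area of a given disc, because this bounds $\|\pi\|$ and then $\pi_0$. After relabeling and passing to a subsequence, we may thus assume that $S_k=S$ for all $k$.

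Since $K\not\subseteq\operatorname{cl}S$, some closed disc in $\operatorname{int}K$ misses $S$. It lies in $S'_k$ for large $k$, so we may also assume that $S_k'=S'$. Then $K\subseteq S\cup S'$, a contradiction. $\square$

We say that a split set $S$ *covers the direction $d$ at* a lattice point $e$ if $e+\epsilon d\in S$ for all small $\epsilon>0$. This requires $e\in\operatorname{cl}S$. In that case we can write $S=\{0<\sigma<1\}$ with $\sigma(e)=0$, and $d$ is covered exactly when $\sigma(d)>0$. If a cross set contains an open segment $(e,e+\epsilon d)$, then one of its two split sets covers $d$ at $e$.

For $s>0$, define $q^i(s)=e_i+s(e_{i+2}-e_{i+1})$.

**Lemma 4.3.** *A convex set $K\subseteq\Pi$ that contains the open segments $(e_i,e_{i+1})$ and $(e_i,q^i(s))$ for all $i$ is wide.*

*Proof.* Clearly $K$ has nonempty interior. A split set whose closure contains $e_1,e_2,e_3$ has the form $\{0<u_j<1\}$. On $(e_i,q^i(s))$ we have $u_i=1$ and $u_{i+1}<0$. So $K$ lies neither in the closure of a split set nor in any $X_i$.

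Suppose $K\subseteq S\cup S'$. It follows that some $e_i$ is outside one of the two closures, say $e_1\notin\operatorname{cl}S'$. Then $S$ covers both $e_2-e_1$ and $e_3-e_2$ at $e_1$, and so $0=\sigma(e_1)<\sigma(e_2)<\sigma(e_3)$. Hence $e_1\in\operatorname{cl}S$ and $e_3\notin\operatorname{cl}S$. The same argument at $e_3$ gives $e_2\notin\operatorname{cl}S'$. At $e_2$ it then gives $e_1\notin\operatorname{cl}S$, a contradiction. $\square$

In the examples below, $\ell^0$ denotes the pinwheel $\ell^0_i=2u_{i+1}+3u_{i+2}$.

## 5 Crooked Cross Cuts Versus Two Rounds

**Theorem 1.1 (restated).** *Every crooked cross cut for $P$ is a split cut for $CC(P)$.*

*Proof.* Let $g\le0$ be a crooked cross cut that is not valid for $P$. If the set (3) is nonempty, then $g$ is bounded above on $P$, and Proposition 3.5(i) applies. If (3) is empty, then $1\le0$ is a lattice cut with $V=1$, and Proposition 3.5(ii) shows that $CC(P)=\emptyset$. $\square$

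For the opposite order, let $Q_0$ be the cone of $\ell^0$, and let $s=1/30$.

**Lemma 5.1.** *The points $(q^i(s),s)$ belong to $SC(Q_0)$.*

*Proof.* By symmetry it suffices to treat $q=q^1(s)$. Let
$$d=\tfrac1{21}(4,-5,1),\qquad d'=\tfrac1{21}(1,4,-5),\qquad F=\bar u+\operatorname{cone}(d,d').$$
Then $e_1=\bar u+3d+2d'$ and $q=\bar u+(3+s)d+(2-4s)d'$. On $F$, the form $\ell^0_1$ is the smallest of the three, so $u\mapsto(u,\ell_1^0(u))$ maps $F$ into $Q_0$. As $\ell^0_1(q)=s$, it suffices to show that $q\in\operatorname{conv}(F\setminus S)$ for every split set $S=\{0<\sigma<1\}$ containing $q$.

If $\bar u\notin S$, the ray from $\bar u$ through $q$ leaves $S$ again, and we are done. Otherwise, replacing $\sigma$ by $1-\sigma$ if necessary, we have $\sigma(\bar u)=1/3$, that is, $\pi_1+\pi_2+\pi_3=1$. Put $\psi(r)=\max\{\frac32\sigma(r),-3\sigma(r)\}$. Then $\bar u+r\notin S$ exactly when $\psi(r)\ge1$.

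The integers $21\sigma(d)$ and $21\sigma(d')$ are congruent to 1 modulo 3. Hence $k=14\psi(d)$ and $k'=14\psi(d')$ are positive integers congruent to 1 modulo 3. Since $e_1\notin S$ and $\psi$ is sublinear, $3k+2k'\ge14$. Put
$$\nu=(3+s)\psi(d)+(2-4s)\psi(d').$$
If $3k+2k'=14$, then $(k,k')=(4,1)$ and $\nu=1$. Otherwise $\nu\ge(1-2s)\frac{15}{14}=1$. So the points $\bar u+\nu d/\psi(d)$ and $\bar u+\nu d'/\psi(d')$ lie in $F\setminus S$, and $q$ is a convex combination of them. $\square$

**Theorem 1.2 (restated).** $CC(SC(Q_0))\not\subseteq CCC(Q_0)$.

*Proof.* Let $Q'\subseteq SC(Q_0)$ be the convex hull of the six points $(e_i,0)$ and $(q^i(s),s)$. Let $K$ be the projection of $Q'\cap\{w>0\}$ to $\Pi$. It contains the segments $(e_i,q^i(s))$. The segment $(q^i(s),e_{i+1})$ crosses $(e_i,e_{i+2})$, so $K$ contains all of $(e_i,e_{i+2})$ as well. By Lemma 4.3, $K$ is wide.

Apply Lemma 4.2 to the projections of $Q'\cap\{w\ge1/k\}$. We get $\delta>0$ such that every cross set misses some $(q,h)\in Q'$ with $h\ge\delta$. All coordinates of $q$ are at most 1. Lemma 4.1 with $\mu_i=\delta$ now gives $(\bar u,\delta/3)\in CC(SC(Q_0))$. This point violates the crooked cross cut $w\le0$. $\square$

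## 6 The Violation of a Crooked Cross Cut

We now show that both constants in Proposition 3.5 are best possible. Fix $\theta\in(0,1)$.

**General polyhedra.** The open set
$$\{u\in\Pi:\ell_i^0(u)>0,\ \theta u_i<1,\ i=1,2,3\}$$
is wide by Lemma 4.3 with $s=1/2$. By Lemma 4.2, it has a compact convex subset $C$ that lies in no cross set. For use in Section 7, we enlarge $C$ within this open set so that it contains the six points $q^i(\frac12)$ and $\frac12\big(3\bar u-q^i(\frac12)\big)$. Choose an integer $M$ such that $M\ell^0_i\ge1$ on $C$ for all $i$, and let
$$P_\theta=\{(u,w)\in\Pi\times\mathbb R:\ w\le1,\ \ w\le M\ell_i^0(u),\ i=1,2,3\}.$$
By Lemma 2.1, $w\le0$ is a crooked cross cut for $P_\theta$. Its largest violation is $V=1$.

**Lemma 6.1.** *The point $(\bar u,\theta/3)$ belongs to $CC(P_\theta\cap\{w\ge0\})$, and hence to $CC(P_\theta)$.*

*Proof.* Every cross set misses some $q\in C$, and $(q,1)\in P_\theta$. Apply Lemma 4.1 with $\mu_i=\theta$. $\square$

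**Cones.** Fix a rational $\alpha\in[\frac12,1]$ and an integer $N\ge2$ with $N/(N+1)>\theta$. Define
$$\ell_1=\alpha u_2+(1+\alpha)u_3,\qquad \lambda_2=2u_3+(2N+1)u_1,\qquad \lambda_3=Nu_1+(N+1)u_2.$$
With $(\mu_1,\mu_2,\mu_3)=\theta(1,\alpha,1)$, let
$$K=\{u\in\Pi:\ \lambda_2(u)>0,\ \ \lambda_3(u)>0,\ \ \ell_1(u)>\mu_iu_i\text{ for }i=1,2,3\}.$$

**Lemma 6.2.** *No cross set contains $K$.*

*Proof.* Choose $r$ with $\theta<r<N/(N+1)$. Substitution shows that $K$ contains
$$p^0=(0,\tfrac12,\tfrac12),\qquad p^1=(1,-r,r),\qquad p^2=(\tfrac13,\tfrac23,0).$$
Suppose that $K\subseteq S\cup S'$. For $j=2,3$, the point $e_j$ has $\lambda_j(e_j)=0$ and satisfies all the other inequalities defining $K$. So every direction $d$ with $\lambda_j(d)>0$ is covered at $e_j$ by $S$ or by $S'$.

Suppose one of the two split sets covers all these directions at $e_j$ by itself. Then its form $\sigma$ is a positive multiple of $\lambda_j$. The multiple is an integer, since the coefficients of $\lambda_j$ are coprime. So $\sigma(p^0)\ge1$, and $\sigma\ge2$ at the other point of $\{e_2,e_3\}$. At that point the second split set must act by itself, and so it misses $p^0$ too. This is impossible.

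Hence both closures contain both $e_2$ and $e_3$. Normalizing $\sigma(e_2)=0$, each of the two forms is $ku_1$ or $ku_1+u_3$ with $k\in\mathbb Z$. Among these, only $u_3$ takes a value in $(0,1)$ at $p^1$. So we may assume that $S=\{0<u_3<1\}$.

The set $S$ misses $p^2$. It covers neither $d=(1,N-1,-N)$ at $e_2$ nor $d'=(-1,1,0)$ at $e_3$, although $\lambda_2(d)=\lambda_3(d')=1$. Let $\sigma'$ be the form of $S'$. From $p^2\in S'$ we get $k\in\{1,2\}$. From $\sigma'(d)>0$ and $N\ge2$ we then get $\sigma'=ku_1$. But this form vanishes at $e_3$ and is negative on $d'$, a contradiction. $\square$

**Theorem 1.3 (restated).** *The largest violation of a crooked cross cut on $CC(P)$ is at most $V/3$, and at most $(3-2\sqrt2)V$ if $P$ is a translated cone. Both constants are best possible for $m=2$ and $n=1$.*

*Proof.* The upper bounds are Proposition 3.5. Letting $\theta\to1$ in Lemma 6.1 shows that $1/3$ is best possible.

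By Lemmas 6.2 and 4.2, some compact set $C'\subseteq K$ lies in no cross set. Choose an integer $M'$ such that $\ell_2=M'\lambda_2$ and $\ell_3=M'\lambda_3$ are at least $\ell_1$ on $C'$. Let $Q$ be the cone of the rational pinwheel $(\ell_1,\ell_2,\ell_3)$.

Every cross set misses some $q\in C'$, and $(q,\ell_1(q))\in Q$. By Lemma 4.1, $CC(Q)$ contains a point with $w=\theta\alpha/(1+2\alpha)$.

Here $\gamma_1=1$ and $(t_1,t_2,t_3)=(1/\alpha,\,N-\frac12,\,1/N)$, so $E_1\ge N$ and $E_2\le3$. Lemma 2.1 and (6) give
$$H\le\frac1{\omega_1}=1+\alpha+\frac{\alpha E_2}{E_1}\le1+\alpha+\frac3N.$$
As $N\to\infty$ and $\theta\to1$, the resulting lower bound on $w/H$ tends to
$$\frac{\alpha}{(1+2\alpha)(1+\alpha)}=\frac1{3+2\alpha+1/\alpha}.$$
This tends to $1/\kappa=3-2\sqrt2$ as $\alpha\to1/\sqrt2$. $\square$

## 7 The Bound Given by the Cross Closure

We first construct the example with three integer variables. Take $P_\theta$ and $C$ from Section 6 with $\theta=3/4$.

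**Lemma 7.1.** *For every split set $S\subseteq\Pi$, we have $\bar u\in\operatorname{conv}(C\setminus S)$.*

*Proof.* Write $q^i=q^i(\frac12)$. The point $\bar u$ lies between $q^i$ and $\frac12(3\bar u-q^i)$, and both are in $C$. So we may assume that $\bar u\in S=\{0<\sigma<1\}$ and, as in Lemma 5.1, that $\sum_i\pi_i=1$. The two points have $\sigma$-values $\sigma(q^i)$ and $\frac12(1-\sigma(q^i))$. Both are outside $S$ if $|\sigma(q^i)|\ge1$.

If $\pi=e_i$, then $\sigma(q^i)=1$. If $\pi$ is not a unit vector, then $\sum_i\pi_i^2$ is odd and greater than 1. Hence
$$\sum_i\sigma(q^i)^2=\sum_i\pi_i^2+\tfrac14\sum_i(\pi_{i+2}-\pi_{i+1})^2\ge3,$$
and again some $i$ works. $\square$

Add an integer variable $\xi$ and a continuous variable $y$, and define
$$\hat P=\{(u,\xi,w,y):\ (u,w)\in P_{3/4},\ \ y\le1,\ \ y\le1+12w-|2\xi-1|\}.$$

**Lemma 7.2.** *The maximum of $y$ is $1$ on both $\hat P$ and $CC(\hat P)$. It is $0$ on both $CCC(\hat P)$ and $\hat P^I$.*

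*Proof.* The split set $\{0<\xi<1\}$ gives the cut $y\le12w$, and $w\le0$ is a crooked cross cut. Also $(e_1,0,0,0)\in\hat P^I$. This proves the second claim.

For the first, we show that $p=(\bar u,\frac12,\frac14,1)$ lies in $\operatorname{conv}(\hat P\setminus X)$ for every cross set $X$. If neither split of $X$ involves $\xi$, this follows from Lemma 6.1 by keeping $\xi=\frac12$ and $y=1$.

Suppose that the first split involves $\xi$. Let $Y=S_1\cup S_2$ and $Y'=S_1'\cup S_2'$ be the cross sets that $X$ induces in $\Pi$ at two consecutive integer values of $\xi$. Then $S_1\cap S_1'=\emptyset$, while $S_2$ and $S_2'$ are equal or disjoint. Accordingly, $Y\cap Y'$ lies in $S_2$ or in $S_1\cup S_1'$. In both cases, every convex subset of $Y\cap Y'$ lies in a single split set.

We claim that $\bar u$ is in the convex hull of the compact set $C\setminus(Y\cap Y')$. If not, some closed halfplane $G$ containing $\bar u$ has $C\cap G\subseteq Y\cap Y'$. Then $C\cap G$ lies in a split set $S$, and $\operatorname{conv}(C\setminus S)$ misses $G$. This contradicts Lemma 7.1.

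Now $(u,\xi,\frac14,1)\in\hat P$ for all $u\in C$ and $\xi\in\{-1,0,1,2\}$. Apply the claim to the values $\{-1,0\}$ and to the values $\{1,2\}$. We get two points $(\bar u,\xi,\frac14,1)$ in $\operatorname{conv}(\hat P\setminus X)$, one with $\xi\le0$ and one with $\xi\ge1$. The point $p$ lies between them. $\square$

**Theorem 1.4 (restated).** *The infimum of (1) is $2/3$ for $m=2$ and $0$ for $m\ge3$. Over translated cones it is $2\sqrt2-2$ for every $m\ge2$.*

*Proof.* If $m=2$, the inequality that bounds the objective by $z(CCC(P))$ is valid for $P^I$, so it is a lattice cut. By Proposition 3.5(ii), the ratio (1) is at least $2/3$.

Let $P$ be a translated cone with apex $v$, and put $\rho=1-1/\kappa=2\sqrt2-2$. Given $p\in CC(P)$, let $p'=v+(p-v)/\rho$, a point of $P$. Consider a crooked cross cut $g\le0$ that is not valid for $P$. Since $P^I\ne\emptyset$, the function $g$ is bounded above on $P$, and its maximum is $V=g(v)$. By Proposition 3.5(iii),
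$$g(p')=V+(g(p)-V)/\rho\le0.$$
So $p'\in CCC(P)$. The objective also attains its maximum over $P$ at $v$, and therefore (1) is at least $\rho$.

The examples of Section 6, with objective $w$, and Lemma 7.2 give the matching upper bounds. For larger $m$, add integer variables that are fixed to zero. $\square$

## 8 The Quadrilateral Closure

For $f\in\mathbb Q^2\setminus\mathbb Z^2$ and $r^1,\dots,r^n\in\mathbb Q^2$, the *two-row model* is the translated cone
$$P=\Big\{(x,y)\in\mathbb R^2\times\mathbb R^n:\ x=f+\sum_jr^jy_j,\ y\ge0\Big\}.$$
We assume $P^I\neq\emptyset$. Every nontrivial valid inequality for $P^I$ can then be written as $\sum_ja_jy_j\ge1$ with $a\ge0$.

A maximal lattice-free quadrilateral $L$ with $f$ in its interior gives the cut $\sum_j\psi_L(r^j)y_j\ge1$, where $\psi_L$ is the gauge of $L-f$. These cuts define the *quadrilateral closure*. Its *approximation factor* is the least $\eta$ such that all its points satisfy $\sum_ja_jy_j\ge1/\eta$ whenever $\sum_ja_jy_j\ge1$ is valid for $P^I$.

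**Lemma 8.1.** *The quadrilateral closure contains $CC(P)$, and it satisfies every cross cut derived from a unimodular cross set.*

*Proof.* A point of $P$ that violates the cut of $L$ has $x\in\operatorname{int}L$. By Lemma 3.1, this cut is therefore a cross cut, which proves the first claim.

Let $\sum_ja_jy_j\ge1$ be a cross cut from $X=\{0<x_1<1\}\cup\{0<x_2<1\}$, and let $\epsilon>0$. The compact convex set
$$B=\Big\{f+\sum_jr^jy_j:\ y\ge0,\ \sum_j(a_j+\epsilon)y_j\le1\Big\}$$
lies in $X$. So it is strictly separated from each of the four closed quadrants outside $X$. For each quadrant we can thus choose a halfplane that contains $B$ in its interior, has the corner of the quadrant on its boundary, and has no interior point in the quadrant. By compactness, we can choose its boundary parallel to neither axis.

The four halfplanes define a lattice-free quadrilateral $L\supseteq B$ with a point of $\{0,1\}^2$ in the relative interior of each edge. Hence $L$ is maximal, and $\psi_L(r^j)\le a_j+\epsilon$. Letting $\epsilon\to0$ proves the second claim. $\square$

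**Corollary 1.5 (restated).** *The supremum of the approximation factor of the quadrilateral closure over all two-row models is $(1+\sqrt2)/2$.*

*Proof.* Apply Proposition 3.5(iii) to $g=1-\sum_ja_jy_j$, with $\pi^1,\pi^2$ the unit vectors and $V=1$. Its proof uses only unimodular cross sets. So by Lemma 8.1, the quadrilateral closure satisfies $\sum_ja_jy_j\ge2\sqrt2-2$, and the factor is at most $1/(2\sqrt2-2)=(1+\sqrt2)/2$.

Conversely, the cones $Q$ of Section 6 are rational and simplicial. In the slack variables $y_i=\ell_i(u)-w$, they are two-row models with $n=3$. The cut $w\le0$ becomes $\sum_ja_jy_j\ge1$, where $\sum_ja_jy_j=1-w/H$. The cross closures of these cones contain points at which $1-w/H$ is arbitrarily close to $2\sqrt2-2$. By Lemma 8.1, so do their quadrilateral closures. $\square$
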